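\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|_{2,\mu}}
\newcommand{\eV}{\epsilon_{\calV,\calP}}
\newcommand{\eG}{\epsilon_{\calG,\calV,\calP}}

\title{A Short Analysis of Smoothed Bellman Error Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{Smoothed Bellman Error Embedding} (SBEED) \citep{dai2018} learns a policy and a value function by solving a minimax problem over a set of observed transitions. \citet{touati2020} bounded the suboptimality of its output in terms of a concentrability coefficient, two approximation errors and a statistical error. We give a short proof of their theorem from first principles. A poor candidate can be selected only if a certain i.i.d.\ sum with negative mean is nonnegative, and one Chernoff bound shows that this is unlikely. The proof does not analyze the inner regression problem, and it does not show that the empirical objective is close to its population version. It uses the original assumptions and yields explicit constants, with no term of order $n^{-1/4}$.
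\end{abstract}

\section{Introduction}

Batch reinforcement learning (RL) asks for a good policy given only a fixed sample of transitions. A natural approach is to minimize a squared Bellman residual, but the plug-in estimate of this residual is biased when transitions are random \citep{baird1995}. \citet{antos2008} corrected the bias by subtracting the loss of an auxiliary regression, which turns learning into a minimax problem. SBEED \citep{dai2018} is an algorithm of this type for entropy regularized control.

\citet{chen2019} proved fast rates for the unregularized minimax algorithm, now called MSBO, and \citet{xie2020} showed that its error propagates linearly in the horizon. \citet{touati2020} established both properties for SBEED. Later work treats infinite classes \citep{duan2021}, pessimistic algorithms \citep{xie2021} and classes that are not Bellman complete \citep{zanette2023}; see \citet{jiang2025} for a survey. The usual proof first shows that the auxiliary regression succeeds. It deduces that the empirical objective estimates the residual of every candidate, and then turns to the minimizer. Most of the work goes into the first two steps.

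In this work, we prove the theorem of \citet{touati2020} without those two steps. We fix a candidate with a large residual and directly bound the probability that it scores at least as well as the best candidate. This takes one tail of one random variable, whose mean already contains both approximation errors. Beyond algebra, we use only the Markov and Cauchy--Schwarz inequalities, the union bound, and elementary bounds on $e^x$, $\ln x$ and entropy. Our contribution is this statistical argument. The passage from residual to performance is a condensed form of the argument of \citet{xie2020} and \citet{touati2020}, and we prove it in full as well.

\section{Preliminaries and Setting}

\subsection{Markov Decision Processes}

Let $(\calS,\calA,\gamma,P,R,d_0)$ be a Markov Decision Process (MDP). The sets $\calS$ of states and $\calA$ of actions are finite, $\gamma\in[0,1)$ is the discount factor, $P$ is the transition kernel and $d_0$ is the law of the first state. Rewards $R(s,a)$ lie in $[0,R_{\max}]$, where $R_{\max}>0$. For $V:\calS\to\mathbb{R}$, write $(\PP V)(s,a)\triangleq\E_{s'\sim P(\cdot\mid s,a)}[V(s')]$. A stationary policy $\pi$ has occupancy measure and performance
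\[
d^\pi(s,a)\triangleq(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,\,a_t=a\mid s_0\sim d_0,\pi),
\qquad
J(\pi)\triangleq\frac{\E_{d^\pi}[R(s,a)]}{1-\gamma}.
\]
Thus $J(\pi)$ is the expected discounted return. Let $\pi^\star$ be an optimal policy.

\paragraph{Entropy Regularized MDP:} For $\lambda>0$, let $\pi^\star_\lambda$ be the optimal policy for the regularized performance
\[
J_\lambda(\pi)\triangleq\frac{\E_{d^\pi}[R(s,a)-\lambda\ln\pi(a\mid s)]}{1-\gamma}.
\]
A distribution on $\calA$ has entropy between $0$ and $\ln|\calA|$, so every policy satisfies
\begin{equation}\label{eq:entropy}
J(\pi)\le J_\lambda(\pi)\le J(\pi)+\frac{\lambda\ln|\calA|}{1-\gamma}.
\end{equation}
We write $B$ for the value scale $V_{\lambda,\max}\triangleq(R_{\max}+\lambda\ln|\calA|)/(1-\gamma)$.

\subsection{Batch Reinforcement Learning}

The dataset $\calD$ consists of $n$ independent copies of a transition $(s,a,r,s')$, where $(s,a)\sim\mu$, $r=R(s,a)$ and $s'\sim P(\cdot\mid s,a)$. If $X$ is a function of one transition, $X_i$ denotes its value on the $i$-th copy. We set $\norm{f}^2\triangleq\E_\mu[f(s,a)^2]$, regarding a function of $s$ as a function of $(s,a)$ when needed.

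\section{Smoothed Bellman Error Embedding}

SBEED works with three finite classes, of value functions, policies and helper functions:
\[
\calV\subset[0,B]^{\calS},\qquad
\calP\subset\{\pi:\|\ln\pi\|_\infty\le B/\lambda\},\qquad
\calG\subset[0,2B]^{\calS\times\calA}.
\]
We call $\theta=(V,\pi)\in\calV\times\calP$ a \emph{candidate}. Its target, its mean target and its residual are
\begin{align*}
y_\theta&\triangleq r+\gamma V(s')-\lambda\ln\pi(a\mid s),\\
c_\theta(s,a)&\triangleq\E[y_\theta\mid s,a]=R(s,a)+\gamma(\PP V)(s,a)-\lambda\ln\pi(a\mid s),\\
\rho(\theta)&\triangleq\norm{V-c_\theta}.
\end{align*}
Since $R_{\max}+\gamma B\le B$, we have $y_\theta\in[0,2B]$. The residual vanishes at the optimal pair of the regularized MDP \citep{nachum2017,dai2018}. This fact motivates the algorithm, although our proof does not need it.

For a helper $g\in\calG$, the loss on one transition is
\begin{equation}\label{eq:loss}
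\ell(\theta,g)\triangleq(V-y_\theta)^2-(g-y_\theta)^2=(V-g)(V+g-2y_\theta),
\end{equation}
where $V$ is evaluated at $s$ and $g$ at $(s,a)$. The algorithm returns
\begin{equation}\label{eq:sbeed}
\hat\theta=(\hat V,\hat\pi)\in\argmin_{\theta\in\calV\times\calP}\ \max_{g\in\calG}\ \frac1n\sum_{i=1}^n\ell_i(\theta,g),
\end{equation}
with ties broken arbitrarily. In the notation of \citet{touati2020}, $c_\theta$ is $\mathcal{C}^\pi_\lambda V$ and the average in \eqref{eq:sbeed} is $\mathscr{L}_\calD(V;V,\pi)-\mathscr{R}_\calD(g;V,\pi)$.

\section{Analysis}

We keep the three assumptions of \citet{touati2020}. The first says that the data cover the relevant policies. It includes the requirement that their occupancy measures vanish wherever $\mu$ does.

\begin{assumption}[Concentrability coefficient]
$C_2\triangleq\max_{\pi\in\calP\cup\{\pi^\star_\lambda\}}\norm{d^\pi/\mu}^2<\infty$.
\end{assumption}

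The other two name the approximation errors, which need not be small.

\begin{assumption}[Approximate realizability]
$\eV\triangleq\min_{\theta\in\calV\times\calP}\rho(\theta)^2<\infty$.
\end{assumption}

\begin{assumption}[Approximate realizability of the helper class]
$\eG\triangleq\max_{\theta\in\calV\times\calP}\min_{g\in\calG}\norm{g-c_\theta}^2<\infty$.
\end{assumption}

Only their sum $\epsilon\triangleq\eV+\eG$ will matter. The first lemma, due to \citet{touati2020} and reproved in Appendix~\ref{app:subopt}, says that a candidate with a small residual has a good policy.

\begin{lemma}[Suboptimality]\label{lem:subopt}
Every candidate $\theta=(V,\pi)$ satisfies
\[
J(\pi^\star)-J(\pi)\le\frac{\lambda\ln|\calA|}{1-\gamma}+\frac{2\sqrt{C_2}}{1-\gamma}\,\rho(\theta).
\]
\end{lemma}

The second lemma says that a candidate with a large residual is rarely selected.

\begin{lemma}[Selection]\label{lem:select}
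Let $\tau>0$, and let $\theta$ be a fixed candidate with $\rho(\theta)\ge\sqrt\epsilon+\tau$. Then
\[
\Pr(\hat\theta=\theta)\le|\calG|\exp\Big(-\frac{n\tau^2}{256B^2}\Big).
\]
\end{lemma}

To see the idea, let $\bar\theta$ be the candidate with the smallest residual and let $\bar g$ be the helper closest to $c_\theta$. If $\theta$ is selected, then for some $g\in\calG$ the variable $W=\ell(\bar\theta,g)-\ell(\theta,\bar g)$ has a nonnegative sample mean. Its true mean is
\[
\E[W]=\underbrace{\rho(\bar\theta)^2+\norm{\bar g-c_\theta}^2}_{\le\,\epsilon}
\;-\;\underbrace{\big(\rho(\theta)^2+\norm{g-c_{\bar\theta}}^2\big)}_{\ge\,\rho(\theta)^2},
\]
and the same four squared norms control its second moment. A poor helper $g$ may make $W$ noisier, but it also lowers the mean by enough to compensate. We therefore never need to know how good the helper chosen by the algorithm is. Appendix~\ref{app:select} gives the proof.

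Summing Lemma~\ref{lem:select} over candidates and applying Lemma~\ref{lem:subopt} gives the main result.

\begin{theorem}[Performance guarantee of SBEED]\label{thm:main}
For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
J(\pi^\star)-J(\hat\pi)\le\frac{\lambda\ln|\calA|}{1-\gamma}
+\frac{2\sqrt{C_2}}{1-\gamma}\left(\sqrt{\eV+\eG}
+16\sqrt{\frac{V_{\lambda,\max}^2\ln\frac{|\calV||\calP||\calG|}{\delta}}{n}}\right).
\]
\end{theorem}

When both approximation errors vanish, we recover the known sample complexity.

\begin{theorem}[Sample complexity of SBEED]\label{thm:sample}
Let $\xi>0$ and $\delta\in(0,1)$. Suppose that $\eV=\eG=0$, that $\lambda\ln|\calA|\le(1-\gamma)\xi/2$, and that
\[
n\ge\frac{4096\,C_2V_{\lambda,\max}^2\ln\frac{|\calV||\calP||\calG|}{\delta}}{\xi^2(1-\gamma)^2}.
\]
Then $J(\pi^\star)-J(\hat\pi)\le\xi$ with probability at least $1-\delta$.
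\end{theorem}

\paragraph{Comparison with prior analysis of SBEED:} Put $\imath\triangleq B^2\ln(|\calV||\calP||\calG|/\delta)$. Theorem~1 of \citet{touati2020} bounds the same performance gap by
\[
\frac{\lambda\ln|\calA|}{1-\gamma}+\frac{\sqrt{C_2}}{1-\gamma}\,
\mathcal{O}\Big(\sqrt{\eG}+\sqrt{\eV}+\sqrt[4]{\imath\epsilon/n}+\sqrt{\imath/n}\Big).
\]
Theorem~\ref{thm:main} implies this, because $\sqrt\epsilon\le\sqrt{\eG}+\sqrt{\eV}$. Their fourth-root term is dominated by the others, so its absence here is not a better rate. Their proof introduces three families of random variables, each with its own moment lemma, applies Bernstein's inequality four times, and solves two quadratic inequalities. Lemma~\ref{lem:select} replaces all of this.

\paragraph{Comparison with analyses of MSBO and its relatives:} \citet{xie2020} take their residual bound from \citet{chen2019}, whose proof is the model for the one just described. That route can be shortened by absorbing the square root in Bernstein's inequality with the AM--GM inequality, a common device \citep[see, e.g.,][]{ren2026}. The shortest version known to us still has three stages. It derives from Bernstein's inequality uniform upper and lower bounds on empirical excess losses relative to $c_\theta$. It uses them to bound the optimal value of the inner regression from both sides. It then chains these estimates at $\hat\theta$ and at $\bar\theta$.

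We use the optimality of $\hat\theta$ first, before any probability estimate, so that all four squared losses fall into one random variable. The first two stages then disappear. What remains is a second moment bound, which the other proofs also need, and a single Chernoff step, which we carry out directly.

The individual ingredients are known. The formula for $\E[\ell]$ goes back to \citet{antos2008}. \citet{zanette2023} also works with the difference $\ell$ at the best helper, for policy evaluation under exact realizability. Comparing $(\hat\theta,\bar g)$ with $(\bar\theta,g)$ is a standard step for minimax estimators, where it is usually combined with uniform concentration \citep{dikkala2020,uehara2021}. Eliminating poor hypotheses one at a time is the Occam argument of \citet{blumer1987}. One-sided exponential bounds on loss differences give fast rates in regression \citep{barron1991}, and \citet{dann2021} use exponential moments of Bellman losses to study posterior sampling.

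\section{Conclusion and Future Work}

The performance guarantee of SBEED follows from one telescoping identity and one Chernoff bound. The statistical step uses nothing about the targets $y_\theta$ except their range and their conditional means, so entropy regularization plays no part in it. Like the original theorem, our result concerns finite classes and independent transitions. It would be interesting to find an equally short argument for data taken from a single trajectory.

\newpage
\appendix

\section{Outline}

Appendix~\ref{app:notation} recalls the notation. Appendices~\ref{app:subopt} and~\ref{app:select} prove the two lemmas, and Appendix~\ref{app:main} deduces the theorems. None of the proofs relies on a cited result.

\section{Notations}\label{app:notation}

\begin{center}
\begin{tabular}{ll}
\hline
$B$ & $V_{\lambda,\max}=(R_{\max}+\lambda\ln|\calA|)/(1-\gamma)$\\
$y_\theta$ & target $r+\gamma V(s')-\lambda\ln\pi(a\mid s)$ of the candidate $\theta=(V,\pi)$\\
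$c_\theta$ & mean target $\E[y_\theta\mid s,a]$\\
$\rho(\theta)$ & residual $\norm{V-c_\theta}$\\
$\ell(\theta,g)$ & loss $(V-y_\theta)^2-(g-y_\theta)^2$ on one transition\\
$\epsilon$ & total approximation error $\eV+\eG$\\
\hline
\end{tabular}
\end{center}

\section{Proof of Lemma~\ref{lem:subopt}}\label{app:subopt}

\begin{proof}
For any policy $\nu$, telescoping along its trajectory gives
\[
\E_{d^\nu}[V-\gamma\PP V]=(1-\gamma)\sum_{t\ge0}\E\big[\gamma^tV(s_t)-\gamma^{t+1}V(s_{t+1})\big]=(1-\gamma)\E_{d_0}[V].
\]
Substituting $R=(V-\gamma\PP V)+(c_\theta-V)+\lambda\ln\pi$ in the definition of $J_\lambda(\nu)$, we get
\[
(1-\gamma)J_\lambda(\nu)=(1-\gamma)\E_{d_0}[V]+\E_{d^\nu}[c_\theta-V]
+\lambda\E_{d^\nu}\Big[\ln\frac{\pi(a\mid s)}{\nu(a\mid s)}\Big].
\]
The last term is at most zero, since $\ln x\le x-1$, and it equals zero for $\nu=\pi$. Subtracting the case $\nu=\pi$ from the case $\nu=\pi^\star_\lambda$ yields
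\[
(1-\gamma)\big(J_\lambda(\pi^\star_\lambda)-J_\lambda(\pi)\big)
\le\E_{d^{\pi^\star_\lambda}}[c_\theta-V]-\E_{d^\pi}[c_\theta-V]
\le2\sqrt{C_2}\,\rho(\theta),
\]
where we used the Cauchy--Schwarz inequality $|\E_{d^\nu}[f]|\le\norm{d^\nu/\mu}\norm{f}$. The lemma follows because \eqref{eq:entropy} gives $J(\pi^\star)\le J_\lambda(\pi^\star)\le J_\lambda(\pi^\star_\lambda)$ and $J(\pi)\ge J_\lambda(\pi)-\lambda\ln|\calA|/(1-\gamma)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:select}}\label{app:select}

\begin{proof}
The product in \eqref{eq:loss} is affine in $y_\theta$, so replacing $y_\theta$ by $c_\theta$ preserves its mean. Since $V,g,y_\theta\in[0,2B]$, we also have $|\ell|\le4B^2$ and $|V+g-2y_\theta|\le4B$. Hence, for every candidate and every helper,
\begin{equation}\label{eq:moments}
\begin{aligned}
\E[\ell(\theta,g)]&=\rho(\theta)^2-\norm{g-c_\theta}^2,\\
\E[\ell(\theta,g)^2]&\le16B^2\norm{V-g}^2\le32B^2\big(\rho(\theta)^2+\norm{g-c_\theta}^2\big).
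\end{aligned}
\end{equation}

Now take $\theta$ as in the lemma. Let $\bar\theta$ minimize $\rho$ over $\calV\times\calP$, and let $\bar g$ minimize $\norm{g-c_\theta}$ over $\calG$. Neither depends on the data. If $\hat\theta=\theta$, then by \eqref{eq:sbeed},
\[
\sum_i\ell_i(\theta,\bar g)\le\max_{g\in\calG}\sum_i\ell_i(\theta,g)\le\max_{g\in\calG}\sum_i\ell_i(\bar\theta,g).
\]
By a union bound over $\calG$, it therefore suffices to show, for each fixed $g\in\calG$, that
\[
\Pr\Big(\sum_iW_i\ge0\Big)\le\exp\Big(-\frac{n\tau^2}{256B^2}\Big),
\qquad\text{where } W\triangleq\ell(\bar\theta,g)-\ell(\theta,\bar g).
\]

Define $p,q\ge0$ by
\[
p^2\triangleq\rho(\theta)^2+\norm{g-c_{\bar\theta}}^2,
\qquad
q^2\triangleq\rho(\bar\theta)^2+\norm{\bar g-c_\theta}^2.
\]
Then $p\ge\rho(\theta)$ and $q\le\sqrt\epsilon$, so $p-q\ge\tau$. By \eqref{eq:moments} and $(x-x')^2\le2x^2+2x'^2$,
\[
\E[W]=q^2-p^2\le-\tau(p+q),
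\qquad
\E[W^2]\le64B^2(p^2+q^2)\le64B^2(p+q)^2.
\]
Put $\eta\triangleq\tau/\big(128B^2(p+q)\big)$. Since $\tau\le p+q$ and $|W|\le8B^2$, we have $|\eta W|\le1$. Markov's inequality, independence, and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give
\[
\Pr\Big(\sum_iW_i\ge0\Big)\le\big(\E[e^{\eta W}]\big)^n
\le\Big(1-\frac{\tau^2}{128B^2}+\frac{\tau^2}{256B^2}\Big)^n
\le\exp\Big(-\frac{n\tau^2}{256B^2}\Big).\qedhere
\]
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:sample}}\label{app:main}

\begin{proof}
Take $\tau=16B\sqrt{\ln(|\calV||\calP||\calG|/\delta)/n}$. By Lemma~\ref{lem:select}, each candidate with $\rho(\theta)\ge\sqrt\epsilon+\tau$ is selected with probability at most $\delta/(|\calV||\calP|)$. There are at most $|\calV||\calP|$ such candidates, so $\rho(\hat\theta)<\sqrt\epsilon+\tau$ with probability at least $1-\delta$. Lemma~\ref{lem:subopt} applied to $\hat\theta$ now gives Theorem~\ref{thm:main}. Under the hypotheses of Theorem~\ref{thm:sample}, each of the two summands in that bound is at most $\xi/2$.
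\end{proof}

\end{document}
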